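# Characterization of Multiclass Learning Rules That Are Never Worse than Random

Claude

*Autonomous unpublished manuscript*

## Abstract

A model with $m$ classes is at least as good as chance when each diagonal entry of its normalized confusion matrix is the largest of its column. We ask whether a learning algorithm can guarantee this. Call a possibly randomized learning rule *safe* if its confusion matrix, averaged over the training sample, has this property for all class-conditional distributions. For $m=2$, some safe rules always converge to the best balanced accuracy. For $m\ge3$, we prove that none does: a safe rule is completely uninformative whenever the class-conditional distributions are linearly dependent. This is the only obstruction, since we construct safe rules on $\mathbb R^d$ that converge to the best balanced accuracy on every linearly independent problem. For $m\ge3$ we also determine the cost of safety. With unknown prevalences, a safe rule needs exactly $2m-1$ examples to do strictly better than chance. On a fixed finite feature space with at least $m$ points, given $n$ balanced examples, the minimax excess error of safe rules has order $\min(1,1/(\sigma\sqrt n))$. Here $\sigma\le1/16$ is a lower bound on the singular values of the matrix of class-conditional distributions. Without safety, the excess error is $O(1/\sqrt n)$ whatever $\sigma$.

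## 1 Introduction

Foulle (2025) identified the multiclass models that beat chance, and named them *decent*. Their One versus Rest models stay on or above the diagonal of the ROC space whatever the prevalences, which amounts to $m(m-1)$ inequalities on the confusion matrix. When the distribution of each class is known, these inequalities cost nothing: the maximum likelihood model satisfies them and has the best balanced accuracy. But models are fitted on finite samples. Our objective is to find out when a learning rule can satisfy the inequalities for all distributions and still learn.

Earlier guarantees of this kind concern overall accuracy, and they are positive. Usual algorithms can be systematically worse than chance (Kowalczyk & Chapelle 2005). However, Pestov (2022) for two classes, and Bousquet et al. (2022) for any number, construct universally consistent rules whose expected accuracy never decreases with the sample size. Bleakley & Ramdas (2026) beat chance with one example from each class, and extend this to $m$ equiprobable classes by drawing a pair of classes at random. These results allow good predictions on one class to pay for bad predictions on another. We show that the answer changes when this compensation is forbidden.

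The closest mathematical work concerns tests and scores. McCormack (2025) uses the fact that power functions are polynomials to decide when unbiased tests exist, and finds the smallest sample size for an unbiased test of the rank of a contingency table. Kong (2020, 2026) obtains determinant constructions, impossibility results and sharp sample sizes for dependence measures that have an unbiased estimator and obey the data processing inequality. We borrow this polynomial point of view. Here it gives the determinant a role that it does not have for a single model. Foulle (2025) notes that a decent confusion matrix can be singular, yet a Gram determinant turns out to decide what can be learned safely.

Section 2 defines safe rules. It checks that safety is compatible with universal consistency for two classes, and that global metrics such as Cohen's $\kappa$ raise no difficulty for any $m$.

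Section 3 contains the obstruction for $m\ge3$. A safe rule learns nothing about any class when the class-conditional distributions are linearly dependent (Theorem 1). This holds even if the One versus Rest models only have to withstand an arbitrarily small change of prevalences. We deduce the threshold of $2m-1$ examples for unknown prevalences (Theorem 2).

Section 4 proves the converse. We turn any rule into a safe one, with an explicit bound on the loss of balanced accuracy on independent problems (Theorem 3). This characterizes the problems that can be learned safely (Theorem 4). We then show on finite feature spaces that the loss has the optimal order in both the sample size and the smallest singular value (Theorem 5).

## 2 Reminders on Decent Models and Learning Rules

The feature space $\mathcal X$ is a Borel subset of $\mathbb R^d$, possibly finite, with at least two points. The classes are $0,\dots,m-1$, and TV denotes total variation distance.

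### 2.1 Decent Models

**Definition 1.**
- *A* problem *is a family $P=(P_0,\dots,P_{m-1})$ of probability measures on $\mathcal X$. It is* independent *if these measures are linearly independent, and* dependent *otherwise.*
- *A* model *$H$ predicts class $j$ at the point $x$ with probability $H_j(x)$. Its normalized confusion matrix is $M_{ij}=\int H_j\,dP_i$.*
- *The* margins *of $M$ are the numbers $M_{jj}-M_{ij}$ for $i\ne j$. Its* balanced accuracy *is $\mathrm{BA}(M)=\frac1m\sum_jM_{jj}$.*

Following Foulle (2025), $M$ is *bad* if some margin is negative, *uninformative* if all margins vanish, and *decent* otherwise. We say *strictly decent* if all margins are positive. An uninformative matrix has equal rows and balanced accuracy $1/m$.

If the $P_i$ have densities $p_i$, the best balanced accuracy is
$$\mathrm{BA}^*(P)=\frac1m\int\max_ip_i .$$
It exceeds $1/m$ unless all the $P_i$ are equal. It is attained by predicting a class of largest density, and this model is never bad.

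### 2.2 Safe Rules

A training sample has labels $y_1,\dots,y_n$ and, given the labels, independent features $x_t\sim P_{y_t}$. The law of the labels is the *design*. In a *stratified* design the labels are fixed. In an *i.i.d.* design they are drawn independently with positive prevalences $\lambda_i$.

**Definition 2.** *A* learning rule *is a measurable, possibly randomized, map from training samples to models. Given a design, $M(P)$ denotes the expectation of the confusion matrix of the fitted model.*
- *The rule is* safe *for this design if $M(P)$ is not bad, for every problem $P$.*
- *A sequence of rules is* consistent *on $P$ if $\mathrm{BA}(M(P))\to\mathrm{BA}^*(P)$ as $n\to\infty$.*

Margins are linear in $M$. So a rule that is safe for every stratified design is safe for every design.

### 2.3 Two Classes and Global Metrics

On a finite feature space, the *histogram rule* takes $r$ examples of each class. At each point it predicts the class seen there most often, breaking ties uniformly. The following properties rest on standard arguments (see Devroye et al. 1996).

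**Proposition 1.** *If $\mathcal X$ has $k$ points, the mean confusion matrix $R$ of the histogram rule satisfies, for all $i$ and $j$,*
$$R_{ii}+R_{jj}\ge R_{ij}+R_{ji},\qquad R_{jj}-R_{ij}\ge-\sqrt{k/r},\qquad \mathrm{BA}(R)\ge\mathrm{BA}^*(P)-\sqrt{k/r}.$$

*Proof.* At a point $x$, the class counts are independent binomial variables. The probability $h_i(x)$ of predicting $i$ is therefore nondecreasing in $P_i(x)$ and nonincreasing in $P_j(x)$ for $j\neq i$. Exchanging these two parameters turns $h_i(x)$ into $h_j(x)$. Hence $(P_i(x)-P_j(x))(h_i(x)-h_j(x))\ge0$, and summing over $x$ gives the first inequality.

The empirical distributions satisfy $\mathbb E\,\mathrm{TV}(\hat P_i,P_i)\le\frac12\sum_x\sqrt{P_i(x)/r}\le\frac12\sqrt{k/r}$. So the confusion matrix $\hat R$ computed on the training sample satisfies $|\mathbb E\hat R_{ij}-R_{ij}|\le\frac12\sqrt{k/r}$. The margins of $\hat R$ are nonnegative, and $\mathbb E\,\mathrm{BA}(\hat R)=\mathbb E\,\mathrm{BA}^*(\hat P)\ge\mathrm{BA}^*(P)$ by Jensen's inequality. The other two inequalities follow. □

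On a general $\mathcal X$, apply this rule to the cells of nested finite partitions that generate the Borel sets, with $k=o(r)$ cells. By martingale convergence, it is consistent on every problem. For $m=2$, the first inequality says that it is safe.

For any $m$ and any test prevalences $\pi$, the common numerator of Cohen's $\kappa$ and Matthews' correlation coefficient is
$$\sum_{i<j}\pi_i\pi_j\,(R_{ii}+R_{jj}-R_{ij}-R_{ji})\ge0 .$$
The obstruction of the next section therefore requires at least three classes, and these global metrics do not detect it.

## 3 Links between Safety and Linear Independence

From now on, $m\ge3$.

### 3.1 Dependent Problems

Suppose that at test time the classes other than $j$ have relative prevalences $(\pi_i)_{i\ne j}$, positive with sum 1. The "$j$ versus Rest" model is on or above the diagonal of the ROC space if and only if
$$M_{jj}\ge\sum_{i\ne j}\pi_iM_{ij}.\tag{1}$$
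Safety means that (1) holds for all $j$, $\pi$ and $P$. A small part of this requirement is already restrictive.

**Theorem 1.** *Fix a design, a class $j$ and a nonempty open set $\Pi$ of relative prevalences. Suppose that a rule satisfies (1) for all $\pi\in\Pi$ and all problems. Then column $j$ of $M(P)$ is constant for every dependent problem $P$.*

*In particular, a safe rule is uninformative on every dependent problem.*

*Proof.* One of the $P_i$ is a linear combination of the others, which we denote $Q_1,\dots,Q_{m-1}$. The coefficients have sum 1, as we see by comparing total masses.

Let $\mathcal T$ be the affine space of real $m\times(m-1)$ matrices whose rows have sum 1. For $T\in\mathcal T$, set $P^T_i=\sum_aT_{ia}Q_a$. Our problem $P$ is of this form. Each entry of $M$ is an average, over the labels, of integrals of fixed bounded functions against products of $n+1$ class-conditional measures. Expanding these products shows that $M(P^T)$ is a polynomial in $T$, defined on all of $\mathcal T$.

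Let $\mathcal U\subset\mathcal T$ consist of the matrices with positive entries whose rows $(T_i)_{i\ne j}$ are linearly independent and such that $T_j=\sum_{i\ne j}\pi_iT_i$ for some $\pi\in\Pi$. This set is nonempty. It is open, because the coordinates $\pi$ depend continuously on $T$ and automatically have sum 1.

For $T\in\mathcal U$, the family $P^T$ is a problem and $P^T_j=\sum_{i\ne j}\pi_iP^T_i$. So (1) is an equality at $\pi$. The linear function $\pi'\mapsto\sum_{i\ne j}\pi'_iM_{ij}(P^T)$ thus attains its maximum on the open set $\Pi$. It is therefore constant on the whole simplex, which gives $M_{ij}(P^T)=M_{jj}(P^T)$ for all $i$.

These polynomial identities hold on a nonempty open subset of $\mathcal T$, hence on all of $\mathcal T$. □

The last step carries the conclusion to problems where no class is a mixture of the others, and to classes that play no part in the linear relation.

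**Example 1.** *For $i=0,1,2,3$, let $P_i$ be uniform on $\{i,\,i+1 \bmod 4\}$. Let each further class be concentrated on a point of its own. With uniform tie-breaking, the maximum likelihood model has all margins at least $1/4$ and balanced accuracy $1-2/m$. But $P_0+P_2=P_1+P_3$. Every safe rule therefore has balanced accuracy exactly $1/m$, at every sample size. It cannot even recognize the classes that are perfectly separated.*

Problems close to a dependent one are affected too.

**Corollary 1.** *Suppose that a mixture of some classes is at total variation distance $\tau$ from a mixture of the remaining classes. Then every safe rule with $n$ examples has $\mathrm{BA}(M(P))\le\frac1m+(n+1)\tau$.*

*Proof.* Write the difference of the two mixtures as $\nu^+-\nu^-$, where $\nu^\pm$ are positive measures of mass $\tau$. Replace $P_i$ by $(P_i+\nu^-)/(1+\tau)$ in the first group and by $(P_i+\nu^+)/(1+\tau)$ in the second. The two mixtures become equal, so the new problem is dependent. Each $P_i$ has moved by at most $\tau$, so each entry of $M$ has moved by at most $(n+1)\tau$. Theorem 1 concludes. □

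**Example 2.** *Take 20 Gaussian classes $P_i=\mathcal N(i/4,1)$. Mix the even classes, and separately the odd classes, with weights $2^{-18}\binom{19}{i}$. The difference of the mixtures is a multiple of a finite difference of order 19. The 19th derivative of the Gaussian density has $L^1$ norm at most $\sqrt{19!}$, so $\tau\le8^{-19}\sqrt{19!}<2.5\cdot10^{-9}$. With a million examples, a safe rule has balanced accuracy below $0.053$. Chance gives $0.05$, while $\mathrm{BA}^*\simeq0.145$.*

### 3.2 The Smallest Useful Sample

To measure independence, we fix a measurable map $\psi$ from $\mathcal X$ to the unit ball of a separable real Hilbert space $\mathcal H$, such that $\nu\mapsto\int\psi\,d\nu$ is injective on finite signed measures. For example, take $\psi(x)=(2^{-a/2}\mathbf 1_{C_a}(x))_{a\ge1}$, where $(C_a)$ is a countable algebra generating the Borel sets. When $\mathcal X$ is finite, we take for $\psi(x)$ the indicator vector of $x$.

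**Definition 3.** *Let $v_i=\int\psi\,dP_i$, and let $G=(\langle v_i,v_j\rangle)_{i,j}$ be the Gram matrix. We denote by $\sigma(P)$ the square root of the smallest eigenvalue of $G$.*

A problem is independent if and only if $\det G>0$, that is $\sigma(P)>0$. For finite $\mathcal X$, $\sigma(P)$ is the $m$-th singular value of the matrix $(P_i(x))_{i,x}$.

The next proof uses a double zero argument, as in McCormack (2025), and a determinant built from two independent samples, as in Kong (2020).

**Theorem 2.**
- *Let $n\le2m-2$. A rule that is safe for a stratified design, or for the i.i.d. designs of all prevalences, is uninformative on every problem under these designs.*
- *Let $n\ge2m-1$. There is a rule that is safe for every design and, under every i.i.d. design, strictly decent on every independent problem.*

*Proof.* Fix a problem $P$, two classes $l\ne l'$ and $0<s<1$. Replace $P_{l'}$ by $Q=(1-s)P_{l'}+sP_l$, and $P_l$ by $(1-t)Q+tP_l$. This defines a problem for $-s/(1-s)\le t\le1$, which is dependent at $t=0$. Each margin is a polynomial in $t$, nonnegative near 0, and zero at 0 by Theorem 1. So every difference between two entries of a column of $M$ is divisible by $t^2$.

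Let $M^\alpha$ be the mean confusion matrix given the class counts $\alpha$. In the stratified case $M=M^\alpha$. In the i.i.d. case $M=\sum_\alpha\binom n\alpha\lambda^\alpha M^\alpha$, and the monomials $\lambda^\alpha$ are linearly independent on the simplex. In both cases, the divisibility holds for each $M^\alpha$ that occurs.

Row $i$ of $M^\alpha$ has degree at most $\alpha_l+\mathbf 1_{i=l}$ in $t$. If $\alpha_l=0$, all rows are therefore equal. If $\alpha_l=1$, all rows other than $l$ are equal. Taking $t=1$ and $s\to0$ gives the same conclusions at $P$. When $n\le2m-2$, either a class is absent or two classes occur exactly once. Since $m\ge3$, all rows are equal in both cases.

For the second statement, draw a class $j$ uniformly. If the sample does not contain an example of class $j$ and two examples of every other class, guess uniformly. Otherwise, let $z_i$ be the first example of class $i$, and let $z'_i$ be the second one for $i\ne j$. Given a test point $x$, put $z'_j=x$ and
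$$D(x)=\det\big(\langle\psi(z'_a),\psi(z_b)\rangle\big)_{a,b}.$$
The Cauchy–Schwarz and Hadamard inequalities give $|D(x)|\le1$. Predict $j$ with probability $(1+D(x))/2$, and otherwise one of the other classes uniformly.

The determinant is multilinear in $2m$ independent vectors. For $x\sim P_i$, its mean is the determinant of $G$ with row $j$ replaced by row $i$, namely $\mathbf 1_{i=j}\det G$. The margins in column $j$ are thus $\frac12\det G$. The other margins are $0$ or $\frac1{2(m-1)}\det G$. So the rule is safe given the labels. Under an i.i.d. design, each $j$ is used with positive probability, and all margins are positive when $\det G>0$. □

## 4 Safe and Consistent Rules

The rule of Theorem 2 is only slightly better than chance. To be consistent, a safe rule must follow a good model on independent problems and switch it off *exactly* on dependent ones. We will multiply the good model by a weight whose mean is a polynomial, equal to 0 on dependent problems and close to 1 away from them. A second term will offset the sampling errors in the margins.

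The difficulty is that the predicted probabilities must be nonnegative on every sample. Clipping them would change their means.

### 4.1 Unbiased Estimators of Polynomial Maps

Let $\mathcal E$ be the space of linear maps $\mathbb R^m\to\mathcal H$ with the operator norm, and let $\mathcal B$ be its closed unit ball. We write $\partial_Z$ for the derivative in the direction $Z$.

**Definition 4.** *A continuous polynomial map $\Phi$ from $\mathcal E$ to a Banach space has* type $\Lambda$ *if*
$$\|\partial_{Z_1}\cdots\partial_{Z_k}\Phi(A)\|\le\Lambda^k\qquad\text{for all }k\ge0\text{ and }A,Z_1,\dots,Z_k\in\mathcal B.$$

Types have the following properties:

- A linear combination of maps of type $\Lambda$ has type $\Lambda$ if the absolute values of its coefficients have sum at most 1.
- Types add under products, and more generally under multilinear maps of norm at most 1, by Leibniz's rule.
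- If $\Phi$ has type $\Lambda$ and its values on $\mathcal B$ are symmetric matrices with spectrum in $[0,1]$, then $I-\Phi$ has type $\Lambda$.
- If $\Phi$ has type $\Lambda$ and its values are $m\times m$ matrices, then $\det\Phi$ has type $m\Lambda$ and the adjugate $\operatorname{adj}\Phi$ has type $(m-1)\Lambda$.

The last property follows from the second and Hadamard's inequality. For the adjugate, use the identity $\langle w_1,(\operatorname{adj}\Phi)w\rangle=\det(w,\Phi w_2,\dots,\Phi w_m)$, valid for every positively oriented orthonormal basis $(w_a)$.

Bounded unbiased estimators are the subject of Bernoulli factories (Keane & O'Brien 1994). We need a bound that does not depend on the dimension.

**Lemma 1.** *Let $\Phi$ have type $\Lambda$ and degree at most $r$, with $r\ge200\Lambda^2$. There is a function $\hat\Phi$ on $\mathcal B^r$ such that:*
- *if $A_1,\dots,A_r$ are i.i.d. with mean $A$, then $\mathbb E\,\hat\Phi(A_1,\dots,A_r)=\Phi(A)$;*
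- *for all $A_1,\dots,A_r\in\mathcal B$, with average $\bar A$, we have $\|\hat\Phi(A_1,\dots,A_r)-\Phi(\bar A)\|\le200\Lambda^2/r$.*

*Proof.* Let $\hat\Phi$ be the polar form of $\Phi$ (Ramshaw 1989). This is the unique symmetric function of $r$ arguments that is affine in each and equals $\Phi$ on the diagonal. Taking expectations one argument at a time gives the first property.

Fix a center $A_0$ and let $Y_t=\partial_{A_t-A_0}$. Define operators $c_k$ by $\prod_t(1+zY_t)=\sum_kc_kz^k$. Then
$$\hat\Phi(A_1,\dots,A_r)=\sum_{k=0}^r\frac{(c_k\Phi)(A_0)}{r(r-1)\cdots(r-k+1)} .\tag{2}$$
Indeed, the right-hand side is symmetric, is affine in each argument, and reduces to Taylor's formula on the diagonal.

Now choose $A_0=\bar A$. Then $c_1=\sum_tY_t=0$. Since the $Y_t$ commute, we have the identity of formal series
$$\sum_kc_kz^k=\prod_t(1+zY_t)e^{-zY_t}.$$
Replacing the coefficients of $(1+y)e^{-y}$ by their absolute values gives $\chi(y)=2+(y-1)e^y$. For $y\ge0$ we have $\chi(y)\le e^{y^2}$, because $\chi(0)=1$ and $\chi'(y)=ye^y\le2ye^{y^2}$. Evaluating at $y=r^{-1/2}$ shows that the coefficient of $y^k$ in $\chi^r$ is at most $e\,r^{k/2}$.

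Each monomial of degree $k$ in the $Y_t$, applied to $\Phi$ at $\bar A$, gives a vector of norm at most $(2\Lambda)^k$. The denominator in (2) is at least $(r!)^{k/r}\ge(r/e)^k$. Since $2e\Lambda/\sqrt r\le1/2$, we obtain
$$\|\hat\Phi-\Phi(\bar A)\|\le e\sum_{k\ge2}\Big(\frac{2e\Lambda}{\sqrt r}\Big)^k\le\frac{8e^3\Lambda^2}r\le\frac{200\Lambda^2}{r}.\qquad\square$$

### 4.2 A Saturated Determinant

We need a substitute for $\det G$ that quickly approaches 1 and has small type. We start from a Fejér-type polynomial. For an integer $L\ge4$, put $N=L^2$ and define a polynomial $f$ by
$$f(-z^2)=\frac1{N^2}\sum_{0\le a,b<N}\Big(1+\frac zL\Big)^a\Big(1-\frac zL\Big)^b .\tag{3}$$
This is possible because the right-hand side is even in $z$. We will substitute a skew-adjoint operator for $z$, so that each factor is nearly an isometry. Long products of such factors are familiar from sample-based Hamiltonian simulation (Lloyd et al. 2014).

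**Lemma 2.** *We have $f(0)=1$. For $0<s\le1$, we have $0\le f(s^2)<1$ and $f(s^2)\le8/(Ls)^2$.*

*Proof.* Let $x=Ls$, so that $x^2\le N$. Summing the geometric series gives
$$f(s^2)=x^{-2}\,\big|(1+\mathrm ix/N)^N-1\big|^2 .$$
Write $(1+\mathrm ix/N)^N=we^{\mathrm i\omega}$, with $1\le w\le e^{x^2/(2N)}\le\sqrt e$ and $0\le\omega\le x$. Then $f(s^2)\le(1+\sqrt e)^2/x^2\le8/x^2$, which is less than 1 for $x\ge3$.

For $x<3$, use $w-1\le x^2/N$, the inequality $\sin y\le ye^{-y^2/6}$ on $[0,\pi]$, and $N\ge16$:
$$f(s^2)=\frac{(w-1)^2+4w\sin^2(\omega/2)}{x^2}\le\frac{x^2}{256}+e^{-x^2/20}\le1+\frac{x^2}{256}-\frac{x^2}{40}<1.\qquad\square$$

**Proposition 2.** *Let $L\ge4$ and $p\ge1$ be integers. Put $q=\lceil(4/3)^p\rceil$ and $\Lambda=6Lpqm$. There are polynomial maps $g:\mathcal E\to\mathbb R$ and $V:\mathcal E\to\mathcal E$, of degree at most $\Lambda^2$, such that $g$ and $V/(6Lp)$ have type $\Lambda$. Moreover, for $A\in\mathcal B$, with $s_0^2$ the smallest eigenvalue of $A^*A$ and $s_0\ge0$:*
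- *$A^*V(A)=g(A)I$ and $\|V(A)\|\le60L$;*
- *$0\le g(A)\le1$, and $g(A)>0$ if and only if $s_0>0$;*
- *$g(A)\ge1-2m\,2^{-p}$ if $Ls_0\ge5$.*

*Proof.* Let $u$ be the polynomial $u(t)=(1-f(t))/t$, and set
$$F=f(A^*A),\qquad K=\frac1{6L}A\,u(A^*A).$$
We first show that both have type $6L$. Define a skew-adjoint operator on $\mathbb R^m\oplus\mathcal H$ by $S(\xi,\zeta)=(-A^*\zeta,A\xi)$. It is linear in $A$, with $\|S\|=\|A\|$. For $A\in\mathcal B$ we have $\|I\pm S/L\|\le(1+1/N)^{1/2}$. Hence, for $a,b<N$, the derivatives of order $k\ge0$ of
$$U_{ab}=(I+S/L)^a(I-S/L)^b$$
are bounded by $(2N/L)^k(1+1/N)^N\le3(2L)^k$.

By (3), $F$ is the $\mathbb R^m$ block of the average of the $U_{ab}$. Its derivatives of order $k\ge1$ are thus bounded by $(6L)^k$. Its spectrum lies in $[0,1]$ by Lemma 2, so $F$ has type $6L$.

Telescoping each product in (3) shows that $-z\,u(-z^2)=(1-f(-z^2))/z$ is a linear combination of the same products. The absolute values of the coefficients have sum at most $2N/L=2L$. The block $\mathbb R^m\to\mathcal H$ of $S\,u(-S^2)$ is $A\,u(A^*A)$. So $K$ has type $2L$, hence type $6L$. In particular $\|K\|\le1$, which gives
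$$1-f(s^2)\le6Ls\qquad(0\le s\le1).\tag{4}$$

Now define
$$B=(I-F^p)^q,\qquad g=\det B,\qquad V=6L\,K\Big(\sum_{a=0}^{p-1}F^a\Big)(I-F^p)^{q-1}\operatorname{adj}B .$$
The degrees are at most $2Npqm\le\Lambda^2$. The map $B$ has type $6Lpq$, so $g$ has type $\Lambda$. The map $V/(6Lp)$ has type
$$6L+6L(p-1)+6Lp(q-1)+6Lpq(m-1)=\Lambda.$$
Since $6L\,A^*K=I-F$, we get $A^*V=B\operatorname{adj}B=gI$.

The eigenvalues of $B$ are the numbers $\gamma(s)=(1-f(s^2)^p)^q$, where $s^2$ runs over the eigenvalues of $A^*A$. Lemma 2 gives the second assertion. It also gives the third, because $1-\gamma(s)\le q(8/25)^p\le2\cdot2^{-p}$ when $Ls\ge5$.

Finally, $\|\operatorname{adj}B\|\le1$, so $\|V\|\le\sup_{0<s\le1}\gamma(s)/s$. If $60Ls\ge1$, then $\gamma(s)\le60Ls$. Otherwise (4) gives $f(s^2)\ge9/10$, and therefore $(q-1)f(s^2)^p\ge(6/5)^p-1\ge p/5$. Using (4) again,
$$\gamma(s)\le p\,(1-f(s^2))\,e^{-(q-1)f(s^2)^p}\le6Ls\,pe^{-p/5}\le12Ls.\qquad\square$$

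### 4.3 Making Any Rule Safe

Two ingredients of the next construction have precedents. Bousquet et al. (2022) relabel a model on held-out data and mix it with a random guess. Barbanel (1996) shows, for known and linearly independent measures, that some partition has a confusion matrix with diagonal entries above $1/m$ and all other entries below. Our map $V$ produces such a correction from samples.

**Theorem 3.** *Let $0<\sigma\le1$ and $r\ge1$. Consider any rule, with mean confusion matrix $M^0$. Using $2r$ further examples of each class, it can be transformed into a safe rule such that*
$$\mathrm{BA}(M(P))\ge\mathrm{BA}(M^0(P))-\frac{Cm^{5/2}}{\sigma\sqrt r}\qquad\text{whenever }\sigma(P)\ge\sigma.$$
*Here $C$ is an absolute constant, and $C=10^5$ is admissible. Safety holds on all problems, including those with $\sigma(P)<\sigma$.*

*Proof.* Let $C_0=30000$ and $\varepsilon=C_0m^{5/2}/(\sigma\sqrt r)$. If $\varepsilon\ge1$, a uniform guess suffices. Otherwise, apply Proposition 2 with
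$$L=\lceil5\sqrt m/\sigma\rceil\le6\sqrt m/\sigma,\qquad p=\lceil\log_2(2m/\varepsilon)\rceil .$$
We have $2^p\le4m/\varepsilon$ and $p^2q^2\le4p^2(16/9)^p\le160\cdot2^p$. Therefore
$$\eta:=\frac{200\Lambda^2}r\le\frac{259200\,p^2q^2\,\varepsilon^2}{C_0^2\,m^2}\le\frac{\varepsilon}{4m},\qquad p\,\eta\le2^p\eta\le1 .$$

*Relabeling.* Fit the original rule, and regard its prediction as a feature with $m$ values. Apply the histogram rule to this feature, with $r$ new examples of each class. Call the resulting model $\rho$ and its mean confusion matrix $R$. Proposition 1, applied conditionally on the first fit, gives
$$R_{jj}-R_{ij}\ge-\sqrt{m/r},\qquad\mathrm{BA}(R)\ge\mathrm{BA}(M^0)-\sqrt{m/r}.\tag{5}$$

*The new model.* Let $x_{i,t}$, for $1\le t\le r$, be the remaining examples of class $i$. Let $(\mathbf e_i)$ be the standard basis of $\mathbb R^m$, and define $A_t\in\mathcal B$ by $A_t\mathbf e_i=\psi(x_{i,t})/\sqrt m$. These operators are i.i.d. Their mean $A$ satisfies $A\mathbf e_i=v_i/\sqrt m$ and $A^*A=G/m$. Lemma 1 provides unbiased estimators $\hat g$ and $\hat V$ of $g(A)$ and $V(A)$. On every sample,
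$$-\eta\le\hat g\le1+\eta,\qquad\|\hat V\|\le60L+6Lp\,\eta\le66L .$$
With $\beta=\varepsilon/(132mL)$ and $\bar{\mathbf e}=\frac1m\sum_i\mathbf e_i$, define
$$H_j(x)=\frac1m+(1-\varepsilon)\,\hat g\,\Big(\rho_j(x)-\frac1m\Big)+\beta\,\big\langle\psi(x),\hat V(\mathbf e_j-\bar{\mathbf e})\big\rangle .$$

These numbers have sum 1, and we check that they are nonnegative. The last term is at least $-\varepsilon/(2m)$. If $\hat g\ge0$, the sum of the first two terms is at least $\frac1m(1-(1-\varepsilon)(1+\eta))\ge\frac{\varepsilon-\eta}m$. If $\hat g<0$, it is at least $\frac1m-\eta$. Both bounds exceed $\varepsilon/(2m)$, so $H$ is a model.

*Safety.* The pair $(\hat g,\hat V)$ is independent of $\rho$, and $A^*V(A)=g(A)I$. Taking expectations gives
$$M_{ij}=\frac1m+g(A)\Big[(1-\varepsilon)\Big(R_{ij}-\frac1m\Big)+\beta\sqrt m\Big(\mathbf 1_{i=j}-\frac1m\Big)\Big].\tag{6}$$
By (5), every margin is at least $g(A)\sqrt m\,(\beta-r^{-1/2})$. This is nonnegative on every problem, because $g(A)\ge0$ and $\beta\sqrt r\ge C_0m/792>1$.

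*Accuracy.* If $\sigma(P)\ge\sigma$, the singular values of $A$ are at least $\sigma/\sqrt m\ge5/L$, so $g(A)\ge1-\varepsilon$. Equations (6) and (5) give
$$\mathrm{BA}(M)\ge\mathrm{BA}(R)-2\varepsilon\ge\mathrm{BA}(M^0)-3\varepsilon.\qquad\square$$

We can now characterize the problems that can be learned safely.

**Theorem 4.** *Let $m\ge3$, and consider i.i.d. designs with fixed positive prevalences.*
- *There is a single sequence of rules, which does not depend on the prevalences, that is safe at every sample size and consistent on every independent problem.*
- *If $P$ is dependent and the $P_i$ are not all equal, a sequence of rules that is consistent on $P$ is unsafe at every sufficiently large sample size.*

*Proof.* Let $r$ be the integer part of one third of the smallest class count. If $r=0$, guess uniformly. Otherwise, apply Theorem 3 with $\sigma=r^{-1/4}$ to the consistent histogram rule of Section 2.3, trained on $r$ examples of each class. This rule is safe given the labels.

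On an independent problem, $\sigma(P)\ge r^{-1/4}$ for large $r$, and the loss $Cm^{5/2}r^{-1/4}$ tends to 0. Since $r\to\infty$ almost surely, consistency follows by dominated convergence.

The second statement follows from Theorem 1 and $\mathrm{BA}^*(P)>1/m$. □

### 4.4 The Price of Safety

On a finite feature space, the histogram rule has excess error $O(1/\sqrt n)$ on all problems. The factor $1/\sigma$ in Theorem 3 might therefore seem to be a defect of our construction. It is in fact necessary.

**Theorem 5.** *Let $m\ge3$, let $\mathcal X$ have $k\ge m$ points, and let $0<\sigma\le1/16$. For the stratified design with $n/m$ examples of each class,*
$$\frac1{384m}\min\Big(1,\frac1{\sigma\sqrt n}\Big)\le\inf_{\text{safe rules}}\ \sup_{\sigma(P)\ge\sigma}\big[\mathrm{BA}^*(P)-\mathrm{BA}(M(P))\big]\le C_{m,k}\min\Big(1,\frac1{\sigma\sqrt n}\Big),$$
*where $C_{m,k}$ depends only on $m$ and $k$. The lower bound holds for every design.*

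*Proof.* The upper bound follows from Theorem 3 and Proposition 1 with $r=\lfloor n/(3m)\rfloor$. It is trivial if $r=0$.

For the lower bound we use the classical two-point method. Number the points of $\mathcal X$ from 0, and concentrate each class $i\ge3$ on the point $i$. On the points $0,1,2$, set
$$\begin{pmatrix}P_0\\P_1\\P_2\end{pmatrix}=\begin{pmatrix}\frac12-t_0&\frac14+\sigma+t_0&\frac14-\sigma\\[2pt] \frac12-t_1&\frac14-\sigma&\frac14+\sigma+t_1\\[2pt] 0&\frac12&\frac12\end{pmatrix}.\tag{7}$$
Let $t=\min(\sigma,1/(4\sqrt n))$. Define $P$ by $(t_0,t_1)=(t,0)$ and $P'$ by $(t_0,t_1)=(0,t)$.

In both cases the determinant has absolute value $\sigma+t(\frac14-\sigma)\ge\sigma$. The squared Frobenius norm is at most $3/2$, so the product of the two largest singular values is at most $3/4$. Hence $\sigma(P)\ge\sigma$ and $\sigma(P')\ge\sigma$.

Let $h$ and $h'$ be the expectations of the fitted model under $P$ and $P'$. The inequality $M_{00}(P)\ge M_{10}(P)$ reads
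$$-t\,h_0(0)+(2\sigma+t)\,h_0(1)-2\sigma\,h_0(2)\ge0 .$$
So $h_0(1)\ge\frac t{3\sigma}h_0(0)$. Symmetrically, $h'_1(2)\ge\frac t{3\sigma}h'_1(0)$. Safety thus forces the rule to predict class 0 or 1 at points where class 2 is clearly more likely.

Let $\Delta$ and $\Delta'$ be the excess errors on the two problems. We have
$$m\Delta=\sum_{x,j}\big(\max_iP_i(x)-P_j(x)\big)h_j(x)\ge\frac{h_0(1)}8+\frac{1-h_0(0)-h_1(0)}2\ge\frac t{24\sigma}\big(1-h_1(0)\big).$$
Likewise, $m\Delta'\ge\frac18h'_1(2)\ge\frac t{24\sigma}h'_1(0)$.

Finally, $\chi^2(P_i,P'_i)\le8t^2$ for every class. By Pinsker's inequality, the laws of the two training samples are at total variation distance at most $2t\sqrt n\le1/2$. So $|h_1(0)-h'_1(0)|\le1/2$. Adding the two bounds gives $\max(\Delta,\Delta')\ge t/(96m\sigma)$, as required. □

One could also ask that the fitted model itself should not be bad, with high probability. The same family shows that this does not restore universal consistency.

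**Proposition 3.** *Let $m\ge3$, let $\mathcal X$ have at least $m$ points, and let $0<\delta\le1/4$. Consider a sequence of rules that is consistent on every problem. For every sufficiently large $n$, there is a problem on which the fitted model has a margin at most $-\delta/(12\sqrt n)$ with probability at least $\frac12-\delta$.*

*Proof.* Use (7) with $\sigma=0$. For the fitted model $H$, put $D_0=H_0(0)-H_0(1)$ and $D_1=H_1(0)-H_1(2)$. When $t_0=t_1=0$, consistency implies that $D_0+D_1\to1$ in probability. So for each large $n$, there is $j\in\{0,1\}$ such that $D_j\ge1/3$ with probability at least $(1-\delta)/2$.

Now set $t_j=\delta/(4\sqrt n)$ and $t_{1-j}=0$. As above, the law of the sample moves by at most $\delta/2$ in total variation. On this new problem, the margin of $H$ in column $j$ and row $1-j$ equals $-t_jD_j$. □

## 5 Conclusion

With two classes, a rule can be universally consistent and never worse than random on average. With three classes or more, a rule that is never worse than random learns nothing on linearly dependent problems, and one such rule learns all the linearly independent ones. We have also found the smallest useful sample size under unknown prevalences, and the minimax excess error on a fixed finite feature space up to constant factors.

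These limits do not appear for global metrics such as Cohen's $\kappa$, or when the distributions are known. They appear as soon as a rule with a finite sample must protect every class against small changes of prevalence.

Our consistent rule uses polar forms of high degree and large constants, and we make no claim about its computational efficiency. We have not determined the best dependence on $m$ in Theorem 3.
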